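\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\hPi}{\widehat{\Pi}}

\title{Global Convergence of Variational Monte Carlo\\ for Interacting Fermions on a Ring}
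\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational Monte Carlo trains a neural wavefunction on samples drawn from the wavefunction itself. For interacting fermions, existing guarantees concern stationary points or local convergence. They leave open whether the method provably finds a correlated ground state.

We prove that it does for $N$ spinless fermions on a ring in the mean-field scaling, with a smooth positive-definite pair interaction of any strength. Started from the free Fermi sea, stochastic reconfiguration on the output layer of a DeepSets Jastrow factor reaches energy error and infidelity $N^{-K}$, for any fixed $K$, from polynomially many samples. For a fixed analytic interaction, polylogarithmically many suffice. The guarantee covers cases where the initial and trained states have squared overlap $\exp(-\Theta(N^{1/7}))$. The proof rests on the fact that the Fermi sea has the squared Vandermonde density, under which power sum polynomials have exactly Gaussian moments.
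\end{abstract}

\section{Introduction}

Neural networks trained by variational Monte Carlo (VMC) are among the most accurate tools for computing quantum ground states~\cite{carleo,pfau,hermann}. VMC is a learning problem without a data set. At each step the current model is sampled, the samples are labelled by a local energy that also depends on the model, and the weights take a natural gradient step known as stochastic reconfiguration~\cite{sorella}.

The theory is well behind the practice. One can prove convergence to approximate stationary points~\cite{abrahamsen,li}, or fast convergence from a state that is already accurate~\cite{webber}. This leaves a basic question open: \emph{for which interacting Fermi systems, if any, does VMC provably reach the ground state from an uncorrelated initialization with polynomially many samples?} Some restriction on the system is to be expected, since the general problem is QMA-hard~\cite{schuch}. Even special cases face two obstacles. The energy need not be convex in the weights. And the data distribution moves during training, often to one that is nearly singular with respect to where it began.

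Our starting point is an idea from supervised learning. To analyze DeepSets networks~\cite{zaheer}, Zweig and Bruna~\cite{zb} draw their inputs from the squared Vandermonde density on the circle. Products of power sums are then orthogonal in the way that monomials of complex Gaussians are, and a preconditioned gradient flow reduces to a few summary statistics. In their problem this density is a modelling choice. For fermions on a ring it is the density of the free ground state, which is where VMC begins. The trainable part of the wavefunction is a symmetric function, and the standard optimizer is already preconditioned.

In this work we use that correspondence to answer the question for the one-dimensional Fermi gas in the mean-field scaling. We show that the Gaussian structure survives the exponentially large change of measure caused by training. To leading order, stochastic reconfiguration then follows one scalar Riccati recursion per Fourier mode, and the remaining many-body correlations converge by a contraction. Our main result, Theorem~\ref{thm:main}, is that the sampled, discrete-time algorithm finds the ground state to any inverse polynomial accuracy. It needs no warm start and no weak coupling. To our knowledge, it is the first global convergence guarantee for VMC on interacting fermions in the continuum.

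\section{Setup}

\subsection{Notation}

Throughout we fix an integer $K\ge1$, which sets the accuracy, and a number $B>0$, which bounds the interaction strength. Constants $C,c>0$ and the $O(\cdot)$ notation depend only on $K$ and $B$. The number of particles $N$ is odd and sufficiently large in terms of $K$ and $B$. A bandwidth $m$ is introduced in Assumption~\ref{ass:v}, and we set
\begin{gather}
r=15K+61,\qquad M=4rm,\qquad R=m\log N,\qquad \epsilon=N^{-1/15},\\
A=\sqrt{1+2B}-1,\qquad \eta=\frac{1}{rM(1+A)}.
\end{gather}

We work with polynomials $f=\sum_\alpha f_\alpha z^\alpha$ in variables $z_k$, $k\in\mathbb{Z}\setminus\{0\}$, and write $\partial_k=\partial/\partial z_k$. A monomial has degree $|\alpha|=\sum_k\alpha_k$ and weight $\wt(\alpha)=\sum_k|k|\alpha_k$. The weight of a polynomial is the largest weight of its monomials. We call $f$ \emph{real} if it takes real values whenever $z_{-k}=\overline{z_k}$ for all $k$. Let $\cP_{d,L}$ be the complex polynomials of degree at most $d$ in the variables with $|k|\le L$, and abbreviate $\cP=\cP_{r,M}$ and $\cP'=\cP_{2r,2M}$. We use the submultiplicative norm and the seminorm
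\begin{align}
\|f\|=\sum_\alpha|f_\alpha|(2R)^{|\alpha|},\qquad \|f\|_*=\|f-f(0)\|.
\end{align}
We write $f\equiv g$ when $f-g$ is constant.

\subsection{Hamiltonian and Ground State}

The particles have positions $\theta\in(\RR/2\pi\mathbb{Z})^N$. On antisymmetric functions of $\theta$, consider
\begin{align}
H=-\nabla^2+N\sum_{i<j}v(\theta_i-\theta_j),\qquad v(t)=2\sum_{k\ge1}v_k\cos kt .
\end{align}
After division by $N^2$ this is the usual mean-field scaling, with $\hbar=1/N$ and coupling $1/N$. The goal is to minimize the energy $E(\psi)=\langle\psi,H\psi\rangle/\langle\psi,\psi\rangle$. We write $E_0$ for the minimum and $\Psi$ for a minimizer. The fidelity of two states is $\mathrm{Fid}(\psi,\psi')=|\langle\psi,\psi'\rangle|^2/(\langle\psi,\psi\rangle\langle\psi',\psi'\rangle)$.

\begin{assumption}\label{ass:v}
There is an integer $1\le m\le N^{1/7}$ such that
\begin{enumerate}[label=(\roman*)]
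\item $0\le v_k\le B$ for $1\le k\le m$,
\item $\sum_{k>m}|v_k|\le N^{-r}$.
\end{enumerate}
\end{assumption}

Every fixed smooth $v$ with nonnegative Fourier coefficients qualifies for large $N$. The potential may also depend on $N$, with a range $1/m$ that shrinks polynomially.

\subsection{DeepSets Wavefunction}

When $v=0$, the ground state is the \emph{Fermi sea}, the Slater determinant of the plane waves $e^{\ii jt}$ with $|j|\le(N-1)/2$. Up to a constant it equals
\begin{align}
\Delta(\theta)=\prod_{i<j}2\sin\frac{\theta_i-\theta_j}{2},\qquad\text{and}\qquad -\nabla^2\Delta=\frac{N(N^2-1)}{12}\,\Delta .
\end{align}
Let $V$ be the probability measure with density proportional to $\Delta^2$. Our model multiplies $\Delta$ by a positive symmetric function, called a Jastrow factor, built from the following features.

\begin{definition}
For $k\ne0$, the normalized power sum is $p_k(\theta)=|k|^{-1/2}\sum_{j=1}^Ne^{\ii k\theta_j}$.
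\end{definition}

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The clipped features are $\Phi_k=p_k\,\chi(|p_k|/R)$. Since $|\Phi_k|\le2R$, every polynomial satisfies $|f(\Phi)|\le\|f\|$. Clipping has no effect on the first $2M$ features on the open set
\begin{align}
\cG=\{\theta:\ |p_k(\theta)|<R\text{ for }1\le k\le 2M\}.
\end{align}
Let $y=(1,\operatorname{Re}\Phi_1,\operatorname{Im}\Phi_1,\dots,\operatorname{Re}\Phi_M,\operatorname{Im}\Phi_M)$. The wavefunction is
\begin{align}
\psi_w(\theta)=\Delta(\theta)\exp\Big(\sum_{j=1}^{P}w_jO_j(\theta)\Big),\qquad O_j=\langle\beta_j,y\rangle^r ,
\end{align}
with width $P=\binom{2M+r}{r}$. The exponent is a DeepSets network with Fourier features, sum pooling, a clipping layer and one hidden layer. The hidden weights $\beta_j$ are frozen independent standard Gaussian vectors, and $w\in\RR^P$ is trained.

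The exponent equals $u(\Phi)$ for a real polynomial $u\in\cP$. We therefore also write $\psi_u=\Delta e^{u(\Phi)}$, and $\mu_u$ for the probability measure with density proportional to $\psi_u^2$.

\subsection{Stochastic Reconfiguration}

Training starts at $w_0=0$, which is the Fermi sea. Let $u_t$ and $\psi_t$ correspond to $w_t$. At step $t$ we draw a batch of $n$ independent samples from $\mu_{u_t}$. We form the empirical covariance matrix $\widehat S$ of the vector $O$, and the empirical covariance $\widehat g$ between $O$ and the \emph{local energy} $H\psi_t/\psi_t$. The update is
\begin{align}\label{eq:sr}
w_{t+1}=w_t-\frac{\eta}{N}\,\widehat S^{+}\widehat g ,
\end{align}
where $\widehat S^+$ is the pseudoinverse. Here $2\widehat g$ is the usual estimate of the energy gradient.

For a function $g$ of $\theta$, let $\hPi g$ denote a polynomial $f\in\cP$ that minimizes the batch average of $|g-f(\Phi)|^2$. For a polynomial $g$, we write $\hPi g$ for $\hPi(g(\Phi))$.

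\begin{proposition}\label{prop:regression}
Almost surely over the $\beta_j$, the following holds. Whenever the least squares fit is unique, the update~\eqref{eq:sr} satisfies
$u_{t+1}\equiv u_t-\frac{\eta}{N}\hPi(H\psi_t/\psi_t)$.
\end{proposition}

\subsection{Gaussian Identity}

The measure $V$ is the law of the eigenangles of a Haar unitary matrix. The orthogonality relation behind the analysis in~\cite{zb} can be stated as follows. Let $\gamma_0$ be the law of independent circular complex Gaussians $(z_k)_{k\ge1}$ with $\EE|z_k|^2=1$, extended by $z_{-k}=\overline{z_k}$.

\begin{theorem}[\cite{ds,de}]\label{thm:ds}
If $f$ has weight at most $N$, then $\EE_Vf(p)=\EE_{\gamma_0}f(z)$.
\end{theorem}

This describes only the first batch. To follow the later ones, define for $a\in[0,A]^m$
\begin{align}
q_a=-\frac12\sum_{k=1}^ma_kz_kz_{-k},\qquad Z_a=\prod_{k=1}^m\frac1{1+a_k}\ge e^{-Am},
\end{align}
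with the convention $a_k=0$ for $k>m$. The measure $\gamma_a=Z_a^{-1}e^{2q_a}\gamma_0$ is again a product of Gaussians, with $\EE|z_k|^2=1/(1+a_k)$.

\begin{definition}
A real $u\in\cP$ is \emph{nearly Gaussian} if $\|u-q_a\|_*\le40\epsilon$ for some $a\in[0,A]^m$.
\end{definition}

\begin{proposition}\label{prop:tilt}
Let $d=20r^2$. For all $a\in[0,A]^m$ and $f\in\cP_{d,2M}$,
\begin{align}
\Big|Z_a^{-1}\,\EE_V\big[f(\Phi)e^{2q_a(\Phi)}\big]-\EE_{\gamma_a}f\Big|\le e^{-cR^2}\|f\| .
\end{align}
Moreover, $\mu_u(\cG^c)\le e^{-cR^2}$ for every nearly Gaussian $u$, including $u=0$.
\end{proposition}

The exactness of Theorem~\ref{thm:ds} matters here. We divide by $Z_a$, which can be as small as $\exp(-\Theta(N^{1/7}))$, and a polynomially small error would not survive that division.

\section{Related Work}

\subsection{Convergence of Variational Monte Carlo}

Abrahamsen et al.~\cite{abrahamsen} prove that stochastic gradient descent on the energy approaches a stationary point, and Li et al.~\cite{li} treat Markov chain samples and escape from saddles. Grohs and Nobile~\cite{grohs} show that the energy and gradient estimators of Slater--Jastrow models can be heavy tailed. Fast rates are known near the optimum~\cite{webber} and for quadratic model problems~\cite{ghl}. Dus and Ehrlacher~\cite{dus} study an infinite-width flow for the Schr\"odinger eigenvalue problem and characterize its limit when it converges. None of these works bounds the number of samples needed to reach a correlated fermionic ground state.

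The regression form of stochastic reconfiguration is standard; see for instance~\cite{chenheyl}. Wavefunctions similar to ours have been studied numerically~\cite{pescia,zhou}. Our clipping layer prevents the model from placing mass far from the sampled region, a failure mode documented in~\cite{zhang}.

\subsection{Power Sums and Bosonization}

Orthogonality of power sums was applied to the expressivity of symmetric networks in~\cite{zb22}, and to their training under the fixed input law $V$ in~\cite{zb}. Super-exponential Gaussian approximation under $V$ is known from~\cite{johansson,jl}; we give a short direct proof of the form we need. The action of the Laplacian on power sums is classical, see~\cite{dobler}.

Treating the density modes of a Fermi gas as oscillators is due to Tomonaga~\cite{tomonaga}; see also~\cite{mattis}. The leading term of our limit is a Jastrow factor of the kind introduced by Gaskell~\cite{gaskell}, and expanding $\log\psi$ in density modes goes back to Bogoliubov and Zubarev~\cite{bz}. In three dimensions, the leading correlation energy in the mean-field scaling was derived rigorously in~\cite{bnpss}. These works describe the ground state. Our concern is whether training finds it.

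\section{Provably Efficient Ground State Recovery}

\subsection{Defining the Dynamics}

By Proposition~\ref{prop:regression}, each step regresses the local energy onto $\cP$. We first show that the local energy is essentially a polynomial in the power sums. Put
\begin{align}
W=\sum_{k=1}^mkv_kz_kz_{-k},\qquad \tau=\sum_{k>m}kv_k|p_k|^2,\qquad E_*=\frac{N(N^2-1)}{12}-N^2\sum_{k\ge1}v_k .
\end{align}
Assumption~\ref{ass:v} gives $\|\tau\|_\infty\le N^{2-r}$. With $c_{kl}=\operatorname{sgn}(kl)\sqrt{|kl(k+l)|}$, and sums over nonzero $k,l$, define
\begin{align}
\cL_0f&=\sum_k|k|(\partial_k\partial_{-k}f-z_k\partial_kf), &
\Gamma_0(f,g)&=\sum_k|k|\,\partial_kf\,\partial_{-k}g,
\end{align}
and
\begin{align}
\cL_1f&=-\frac1N\sum_{k+l\ne0}c_{kl}z_{k+l}\partial_k\partial_lf-\frac1N\sum_{kl>0}c_{kl}z_kz_l\partial_{k+l}f,\\
\Gamma_1(f,g)&=-\frac1N\sum_{k+l\ne0}c_{kl}z_{k+l}\,\partial_kf\,\partial_lg .
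\end{align}

\begin{theorem}\label{thm:dynamic}
For real $u\in\cP$, the local energy on $\cG$ is $H\psi_u/\psi_u=E_*+N\big(\cE(u)(p)+\tau\big)$, where
\begin{align}
\cE(u)=\cE_0(u)-\cL_1u-\Gamma_1(u,u)\in\cP',\qquad \cE_0(u)=W-\cL_0u-\Gamma_0(u,u).
\end{align}
The leading part $\cE_0$ preserves the quadratic family: $q_a-\eta\,\cE_0(q_a)\equiv q_{a'}$, where
\begin{align}\label{eq:riccati}
a_k'=a_k+\eta k\big((1+a_k^*)^2-(1+a_k)^2\big),\qquad a_k^*=\sqrt{1+2v_k}-1 .
\end{align}
If $a_k\in[0,a_k^*]$ then $a_k'\in[a_k,a_k^*]$. At the fixed point, $\cE_0(q_{a^*})=\sum_{k\le m}ka_k^*$.
\end{theorem}

The proof is in Appendix~\ref{app:dynamic}. The $a_k$ are the summary statistics of the problem, and~\eqref{eq:riccati} is stable at every coupling strength. The terms $\cL_1$ and $\Gamma_1$ generate correlations among three or more particles. They can leave the space $\cP$, and this is where the choice of batch affects the update.

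\subsection{Provable Learning}

What we need from a batch is that regression on it does not amplify those terms.

\begin{definition}\label{def:stable}
A batch is \emph{stable} if
\begin{enumerate}[label=(\roman*)]
\item all of its points lie in $\cG$, and least squares fits in $\cP$ are unique,
\item $\|\hPi f\|\le5\|f\|$ for every $f\in\cP'$,
\item $\|\hPi g\|\le2R^{4r}\|g\|_\infty$ for every bounded function $g$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:learning}
Suppose Assumption~\ref{ass:v} holds. If the first $t$ batches are stable, then $u_t$ is nearly Gaussian. If the first $T=\lceil4r\log N/\eta\rceil$ batches are stable, then
\begin{align}\label{eq:goal}
E(\psi_T)-E_0\le N^{-K},\qquad \mathrm{Fid}(\psi_T,\Psi)\ge1-N^{-K},\qquad \sup_{\cG}\Big|\frac{H\psi_T}{\psi_T}-E_0\Big|\le N^{-K}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:learning}. The comparison is with the true ground state among all antisymmetric functions. The last inequality says that a single further sample reveals $E_0$, with high probability.

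\begin{remark}\label{rem:far}
The initialization is far from the solution. The same proof gives
\begin{align}
E(\Delta)-E_0&=N\sum_{k=1}^mk\big(1+v_k-\sqrt{1+2v_k}\big)+O(\epsilon N),\\
\mathrm{Fid}(\Delta,\psi_T)&=(1+O(\epsilon))\prod_{k=1}^m\frac{1+a_k^*}{(1+a_k^*/2)^2}.
\end{align}
If $v_k=B$ for all $k\le m$, the initial energy error is $\Theta(Nm^2)$ and this fidelity is $e^{-\Theta(m)}$.
\end{remark}

\subsection{Sampling Guarantees}

It remains to show that the algorithm draws stable batches. The delicate requirement is the constant in condition (ii), which must not grow with the dimension of $\cP$. It holds under a Gaussian measure because the projection onto $\cP$ is explicit in the Hermite basis, and Proposition~\ref{prop:tilt} transfers it to the fermions.

\begin{lemma}\label{lem:batch}
If $u$ is nearly Gaussian, then $n=\lceil R^{8r}\rceil$ independent samples from $\mu_u$ form a stable batch with probability at least $1-e^{-cR^2}$.
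\end{lemma}

\begin{theorem}[Global convergence of VMC]\label{thm:main}
Fix $K$ and $B$, let $N$ be odd and sufficiently large, and let $v$ satisfy Assumption~\ref{ass:v}. Run~\eqref{eq:sr} from $w_0=0$ for $T=\lceil4r\log N/\eta\rceil=O(m\log N)$ steps, with batch size $n=\lceil(m\log N)^{8r}\rceil$. Then~\eqref{eq:goal} holds with probability at least $1-\exp(-cm^2\log^2N)$.

The same is true if the batch at step $t$ is drawn from $\mu_{u_s}$ for any $s\le t$, without reweighting.
\end{theorem}
\begin{proof}
Condition on the first $t$ batches and suppose they are stable. By Theorem~\ref{thm:learning}, all of $u_0,\dots,u_t$ are nearly Gaussian. By Lemma~\ref{lem:batch}, the next batch is stable except with probability $e^{-cR^2}$. Take a union bound over the $T=O(R)$ steps and apply Theorem~\ref{thm:learning} again.
\end{proof}

\begin{corollary}
Let $v$ be a fixed $C^\infty$ potential with all $v_k\ge0$. Then for every $K$, VMC achieves~\eqref{eq:goal} with probability $1-o(1)$ from $N^{o(1)}$ samples in total. If $v$ is real analytic, $\mathrm{polylog}(N)$ samples suffice.
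\end{corollary}
\begin{proof}
Take the least $m\ge1$ satisfying Assumption~\ref{ass:v}(ii). By the decay of Fourier coefficients, $m=N^{o(1)}$ in the first case, and $m$ is at most a $v$-dependent multiple of $\log N$ in the second.
\end{proof}

The last sentence of Theorem~\ref{thm:main} shows that the guarantee does not hide a hard sampling problem. One may take $s=0$ throughout and obtain every sample by diagonalizing a Haar unitary matrix. Given such samples and evaluations of $v$, training takes $\mathrm{poly}(N)$ arithmetic operations.

\section{Discussion}

\subsection{Extensions}

The argument uses two properties of the reference determinant. Its Laplacian maps polynomials in a family of symmetric features to polynomials, and those features are Gaussian to very high accuracy. Fermions with spin share both properties, with one Vandermonde factor per species, so they are a natural next case. In higher dimensions the nodes of the ground state are unknown and would also have to be learned, which calls for new ideas.

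\subsection{Limitations}

The theorem concerns spinless particles in one dimension, with an interaction whose range covers many particles. We have not optimized the exponent $1/7$, and the method does not reach interactions on the scale of the particle spacing. In this regime the ground state can also be approximated by the expansion in Lemma~\ref{lem:approx}. So the result is a guarantee for VMC, and it does not show an advantage over other algorithms.

We train only the output layer, use a polynomial activation, and assume independent samples and exact arithmetic. The exponents in the sample size are far larger than anything used in practice.

\section{Conclusion}

We have shown that stochastic reconfiguration, started from the free Fermi sea, learns the ground state of an interacting Fermi gas on a ring to any inverse polynomial accuracy from polynomially many samples. The Gaussian behavior of power sums, which made a supervised problem tractable in~\cite{zb}, controls every distribution that the algorithm visits. Whether such a guarantee holds when the hidden layers and the nodes are trained as well remains open.

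\newpage
\appendix

\noindent Two facts are used without comment below. For large $N$ we have $R\le N^{1/6}$. And since $R=m\log N$, any factor of the form $N^Ce^{Cm^2}$ can be absorbed into $e^{-cR^2}$ by decreasing $c$.

\section{Proof of Proposition~\ref{prop:regression}}

The $r$th powers of affine functions span the real polynomials of degree at most $r$ in $2M$ real variables. This space has dimension $P$, and it is the space of real elements of $\cP$. The determinant of the coefficients of $O_1,\dots,O_P$ is therefore a nonzero polynomial in the $\beta_j$. So almost surely the $O_j$ form a basis.

Let $X$ be the centered $n\times P$ matrix of features, and $b$ the centered vector of local energies. Then $\widehat S^+\widehat g=(X^\top X)^+X^\top b$ minimizes $|b-Xx|$ over $x$. Hence, after adding a constant, $\langle\widehat S^+\widehat g,O\rangle$ is a least squares fit among the real elements of $\cP$. Since the target is real, it is also one among all of $\cP$. \qed

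\section{Proof of Proposition~\ref{prop:tilt}}

Let $j=\lfloor R^2\rfloor$. Every polynomial in this proof has weight $O(mR^2)$, which is less than $N$, so Theorem~\ref{thm:ds} applies to it.

For $k\le2M$, Markov's inequality gives $V(|p_k|\ge R)\le j!/R^{2j}\le j!/j^j\le e^{-j/2}$. Thus $V(\cG^c)\le e^{-cR^2}$.

By linearity it suffices to treat a monomial $f$ with coefficient one, for which $\|f\|\ge1$ and
\[
\EE_V|f(p)|^2=\EE_{\gamma_0}|f|^2\le d!\,.
\]
Since $e^{2q_a}\le1$, replacing $\Phi$ by $p$ changes $\EE_V[fe^{2q_a}]$ by at most
\[
(2R)^dV(\cG^c)+\sqrt{d!\,V(\cG^c)}\le e^{-cR^2}.
\]

Next, let $\xi\in\mathbb{C}^m$ be a standard circular Gaussian vector. Then
\begin{align}
e^{2q_a(z)}=\EE_\xi\, e^{\ii\ell_\xi(z)},\qquad \ell_\xi(z)=2\operatorname{Re}\sum_{k=1}^m\sqrt{a_k}\,\overline{\xi_k}z_k .
\end{align}
Fix $\xi$. Under $\gamma_0$, the variable $\ell_\xi$ is a real Gaussian of variance $\sigma^2\le2A|\xi|^2$. Expand $e^{\ii\ell_\xi}$ to order $j-1$. The polynomial part, multiplied by $f$, has the same mean under $V$ and $\gamma_0$. Under either measure, Cauchy--Schwarz bounds the remainder by
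\begin{align}
\frac{\EE\,|f||\ell_\xi|^j}{j!}\le\frac{\sqrt{d!}\,\big(\EE_{\gamma_0}\ell_\xi^{2j}\big)^{1/2}}{j!}\le\sqrt{d!}\,\Big(\frac{2e^2\sigma^2}{j}\Big)^{j/2}.
\end{align}
This is at most $\sqrt{d!}\,e^{-j}$ when $|\xi|^2\le j/(4e^4A)$. Since $\EE e^{|\xi|^2/2}=2^m$, the other values of $\xi$ have probability at most $2^me^{-j/(8e^4A)}$. For those values, the two means of $fe^{\ii\ell_\xi}$ differ by at most $2\sqrt{d!}$. Averaging over $\xi$ gives
\[
\big|\EE_V[f(p)e^{2q_a(p)}]-Z_a\EE_{\gamma_a}f\big|\le e^{-cR^2}.
\]
Dividing by $Z_a\ge e^{-Am}$ proves the first claim.

Taking $f=1$ shows that $\EE_Ve^{2q_a(\Phi)}\ge Z_a/2$. So for nearly Gaussian $u$, the density of $\mu_u$ with respect to $V$ is at most $2e^{160\epsilon}e^{Am}$. The second claim now follows from the bound on $V(\cG^c)$. \qed

\section{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

For functions of $\theta$, define
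\[
\cL f=\frac1N\big(\nabla^2f+\nabla\log\Delta^2\cdot\nabla f\big),\qquad \Gamma(f,g)=\frac1N\nabla f\cdot\nabla g .
\]
Let $x_j=e^{\ii\theta_j}$ and $s_k=\sum_jx_j^k$. Since $\sum_{i<j}2\cos k(\theta_i-\theta_j)=|s_k|^2-N$, the product rule gives, for smooth symmetric $J$,
\begin{align}\label{eq:conj}
H(\Delta J)=\Delta\cdot\Big(E_*J+N\big(-\cL J+W(p)J+\tau J\big)\Big).
\end{align}
We also have $\cL e^U=e^U(\cL U+\Gamma(U,U))$. So the local energy of $\Delta e^U$ is $E_*+N(\Lambda_U+\tau)$, where
\begin{align}\label{eq:Lambda}
\Lambda_U=W(p)-\cL U-\Gamma(U,U).
\end{align}

We now compute these operators on power sums. Directly, $\Gamma(s_k,s_l)=-kl\,s_{k+l}/N$, with $s_0=N$. Moreover $\partial_{\theta_i}\log\Delta^2=\ii\sum_{j\ne i}(x_i+x_j)/(x_i-x_j)$, so for $k\ge1$,
\begin{align}
\nabla\log\Delta^2\cdot\nabla s_k&=-k\sum_{i<j}(x_i+x_j)\frac{x_i^k-x_j^k}{x_i-x_j}\\
&=-k\Big((N-1)s_k+\sum_{l=1}^{k-1}(s_ls_{k-l}-s_k)\Big).
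\end{align}
Adding $\nabla^2s_k=-k^2s_k$ and normalizing, we obtain
\begin{align}
\cL p_k&=-kp_k-\frac1N\sum_{l=1}^{k-1}c_{l,k-l}\,p_lp_{k-l}\qquad(k\ge1),\label{eq:Lp}\\
\Gamma(p_k,p_l)&=\begin{cases}|k|&k+l=0,\\ -c_{kl}\,p_{k+l}/N&k+l\ne0.\end{cases}\label{eq:Gp}
\end{align}
The formula for $\cL p_{-k}$ follows by conjugation. The chain rule reads
\[
\cL(u(p))=\sum_k\partial_ku\,\cL p_k+\sum_{k,l}\partial_k\partial_lu\,\Gamma(p_k,p_l),
\]
and this equals $(\cL_0u+\cL_1u)(p)$. In the same way, $\Gamma$ acts as $\Gamma_0+\Gamma_1$. Since $u(\Phi)=u(p)$ on the open set $\cG$, the first claim follows.

For the quadratic family, direct differentiation gives
\[
-\cL_0q_a=\sum_{k=1}^mka_k(1-z_kz_{-k}),\qquad \Gamma_0(q_a,q_a)=\frac12\sum_{k=1}^mka_k^2z_kz_{-k}.
\]
Therefore
\begin{align}
\cE_0(q_a)=\sum_{k=1}^mka_k+\frac12\sum_{k=1}^mk\big((1+a_k^*)^2-(1+a_k)^2\big)z_kz_{-k},
\end{align}
which yields~\eqref{eq:riccati} and the value at $a^*$. Finally,
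\[
a_k^*-a_k'=(a_k^*-a_k)\big(1-\eta k(2+a_k+a_k^*)\big).
\]
The last factor lies in $[0,1]$, because $a_k\le a_k^*\le A$ and $2\eta m(1+A)\le1$. \qed

\medskip
We record one more consequence of~\eqref{eq:Lp} and~\eqref{eq:Gp}. Suppose $U$ is a smooth function of the real and imaginary parts of $p_1,\dots,p_M$, with first and second derivatives bounded by $N^C$. Since $|p_k|\le N$, the chain rule gives, with a larger $C$,
\begin{align}\label{eq:crude}
|\Lambda_U|\le N^{C}\quad\text{everywhere}.
\end{align}
This applies to $U=u(\Phi)$ for every nearly Gaussian $u$.

\section{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

We use the lemmas of Appendix~\ref{app:aux}, and write $\cA_a=\cL_0+2\Gamma_0(q_a,\cdot)$ and $\delta=N^{-K-3}$. Note that $\epsilon^{r-1}=N^{-K-4}$.

On a stable batch, $\hPi$ is linear and fixes $\cP$. Proposition~\ref{prop:regression} and Theorem~\ref{thm:dynamic} give
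\begin{align}\label{eq:step}
u_{t+1}\equiv u_t-\eta\,\hPi\cE(u_t)-\eta\,\hPi\tau,\qquad \|\hPi\tau\|\le2R^{4r}N^{2-r}\le\epsilon^r .
\end{align}

\paragraph{First Step: Tracking the Summary Statistics}
Let $a(t)$ follow~\eqref{eq:riccati} from $a(0)=0$, so that $a(t)\in[0,A]^m$. Put $h_t=u_t-q_{a(t)}$. We show by induction that $\|h_t\|_*\le40\epsilon$, starting from $h_0=0$. Expanding around $q_{a(t)}$,
\begin{align}
\cE(u_t)=\cE_0(q_{a(t)})-\cA_{a(t)}h_t-\cR_t,\qquad \cR_t=\Gamma_0(h_t,h_t)+\cL_1u_t+\Gamma_1(u_t,u_t).
\end{align}
Lemma~\ref{lem:bounds} gives $\|\cR_t\|\le2\epsilon+C\epsilon^2\le3\epsilon$. The other two terms lie in $\cP$, so~\eqref{eq:step} becomes
\[
h_{t+1}\equiv(I+\eta\cA_{a(t)})h_t+\eta\hPi\cR_t-\eta\hPi\tau .
\]
By Lemma~\ref{lem:contract} and stability,
\begin{align}
\|h_{t+1}\|_*\le(1-\eta/2)\,40\epsilon+\eta(15\epsilon+\epsilon)\le40\epsilon .
\end{align}
This proves the first assertion of the theorem.

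\paragraph{Second Step: Contraction}
Let $u^\circ=q_{a^*}+h^\circ$ and $\lambda^\circ$ be as in Lemma~\ref{lem:approx}. Put $e_t=u_t-u^\circ$ and $\bar a=(a(t)+a^*)/2$. Since $\Gamma_0$ and $\Gamma_1$ are symmetric and bilinear,
\begin{gather}
\cE(u_t)-\cE(u^\circ)=-\cA_{\bar a}e_t-\cR_t',\label{eq:diff}\\
\cR_t'=\cL_1e_t+\Gamma_0(h_t+h^\circ,e_t)+\Gamma_1(u_t+u^\circ,e_t).
\end{gather}
By the first step and Lemma~\ref{lem:bounds}, $\|\cR_t'\|\le C\epsilon\|e_t\|_*$. Substituting into~\eqref{eq:step},
\[
e_{t+1}\equiv(I+\eta\cA_{\bar a})e_t+\eta\hPi\cR_t'-\eta\hPi\big(\cE(u^\circ)-\lambda^\circ\big)-\eta\hPi\tau ,
\]
and hence
\begin{align}
\|e_{t+1}\|_*\le(1-\eta/4)\|e_t\|_*+C\eta\,\epsilon^{r-1}.
\end{align}
We have $\|e_0\|_*\le CmR^2\le N$ and $(1-\eta/4)^T\le N^{-r}$, so $\|e_T\|_*\le C\epsilon^{r-1}$. Using~\eqref{eq:diff} and Lemma~\ref{lem:contract} once more,
\begin{align}\label{eq:flat}
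\|\cE(u_T)-\lambda^\circ\|\le Cm\,\epsilon^{r-1}\le\delta .
\end{align}

\paragraph{Third Step: Comparison with the Ground State}
Write $E^\circ=E_*+N\lambda^\circ$. By~\eqref{eq:flat} and $\|\tau\|_\infty\le\delta$, the local energy of $\psi_T$ is within $2N\delta$ of $E^\circ$ on $\cG$. Its mean under $\mu_{u_T}$ is $E(\psi_T)$. We bound the contribution of $\cG^c$ by~\eqref{eq:crude} and Proposition~\ref{prop:tilt}, and obtain
\begin{align}
E_0\le E(\psi_T)\le E^\circ+3N\delta .
\end{align}
Let $E_1$ be the second eigenvalue of $H$, counted with multiplicity. Adding the potential $N\tau$ moves each eigenvalue by at most $N\delta$, so Lemma~\ref{lem:spectrum} gives
\begin{align}
E_0\ge E^\circ-2N\delta,\qquad E_1\ge E^\circ-2N\delta+\frac1{4N}.
\end{align}
Since $5N\delta\le N^{-K}$, the first and third inequalities of~\eqref{eq:goal} follow. Also $E_1-E_0\ge1/(5N)$. So $\Psi$ is unique up to scaling, and
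\begin{align}
1-\mathrm{Fid}(\psi_T,\Psi)\le\frac{E(\psi_T)-E_0}{E_1-E_0}\le25N^2\delta\le N^{-K}.
\end{align}
This completes the proof. \qed

\medskip
We also verify Remark~\ref{rem:far}. Theorem~\ref{thm:ds} gives $E(\Delta)=E_*+N\sum_{k\le m}kv_k+O(N\delta)$, while $E_0=E_*+N\sum_{k\le m}ka_k^*+O(\epsilon N)$. Next, $\|u_T-q_{a^*}\|_*=O(\epsilon)$, so Proposition~\ref{prop:tilt} gives
\[
\mathrm{Fid}(\Delta,\psi_T)=\frac{(\EE_Ve^{u_T(\Phi)})^2}{\EE_Ve^{2u_T(\Phi)}}=(1+O(\epsilon))\frac{Z_{a^*/2}^2}{Z_{a^*}} .
\]

\section{Proof of Lemma~\ref{lem:batch}}

Adding a constant to $u$ does not change $\mu_u$, so write $u=q_a+h$ with $\|h\|\le40\epsilon$. By Proposition~\ref{prop:tilt}, the batch lies in $\cG$ except with probability $ne^{-cR^2}$. As before, let $d=20r^2$.

\paragraph{The Gaussian Projection}
Let $D=\sum_{k\ge1}(1+a_k)^{-1}\partial_k\partial_{-k}$. The complex Hermite polynomials $e^{-D}z^\alpha$ are orthogonal in $L^2(\gamma_a)$, with squared norms $\prod_k\alpha_k!\,(1+a_{|k|})^{-\alpha_k}$. Those with $z^\alpha\in\cP$ span $\cP$, and we write $\He_\alpha$ for their normalizations.

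It follows that the orthogonal projection $\Pi$ onto $\cP$ acts on a polynomial in three moves. It applies $e^D$, deletes the monomials outside $\cP$, and applies $e^{-D}$. Similarly, $\EE_{\gamma_a}f=(e^Df)(0)$. On $\cP_{d,2M}$ we have $\|Df\|\le d^2(2R)^{-2}\|f\|$, and deleting monomials does not increase the norm. So on that space
\begin{align}\label{eq:Pi}
\|\Pi f\|\le2\|f\|,\qquad|\EE_{\gamma_a}f|\le2\|f\| .
\end{align}
We also have $\dim\cP\le R^r$, $\dim\cP'\le R^{2r}$ and $\|\He_\alpha\|\le CR^r$. In particular $\sum_\alpha\|\He_\alpha\|^2\le CR^{3r}$.

For a bounded function $g$, define
\begin{align}
Gg=\sum_{z^\alpha\in\cP}\EE_{\mu_u}\big[g\,\overline{\He_\alpha(\Phi)}\big]\He_\alpha ,
\end{align}
and define $\widehat Gg$ in the same way with the batch average. A polynomial $f$ stands for $f(\Phi)$. We have $\|\widehat Gg\|\le R^{4r}\|g\|_\infty$. The plan is to show that $\widehat G$ is close to $\Pi$ on $\cP'$.

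\paragraph{The Population Error}
Let $Y=\sum_{j<15r}(2h)^j/j!$. This polynomial has degree at most $15r^2$, and it satisfies
\[
\|Y-1\|\le C\epsilon,\qquad |e^{2h(\Phi)}-Y(\Phi)|\le C\epsilon^{15r}=CN^{-r}.
\]
For $f\in\cP_{3r,2M}$, apply Proposition~\ref{prop:tilt} to $fY$, and to the constant $1$ to control the remainder. This gives
\[
Z_a^{-1}\EE_V\big[f(\Phi)e^{2u(\Phi)}\big]=\EE_{\gamma_a}[fY]+O(N^{-r})\|f\| .
\]
Divide by the same identity for $f=1$. Since $\EE_{\gamma_a}Y=1+O(\epsilon)$ by~\eqref{eq:Pi},
\begin{align}
\EE_{\mu_u}f(\Phi)=\frac{\EE_{\gamma_a}[fY]}{\EE_{\gamma_a}Y}+O(N^{-r})\|f\| .
\end{align}
Now let $f\in\cP'$ and apply this to each $f\,\overline{\He_\alpha}$. We find that $Gf$ is within $CR^{3r}N^{-r}\|f\|$ of $\Pi(fY)/\EE_{\gamma_a}Y$. By~\eqref{eq:Pi}, the latter is within $C\epsilon\|f\|$ of $\Pi f$. Hence $\|Gf-\Pi f\|\le\|f\|/4$.

\paragraph{The Sampling Error}
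Let $f\in\cP'$ be a monomial. The variable $f(\Phi)\overline{\He_\alpha(\Phi)}$ is bounded by $\|f\|\|\He_\alpha\|$. Apply Hoeffding's inequality to its real and imaginary parts. Except with probability $4e^{-R^2/2}$, its batch average is within $2R^{1-4r}\|f\|\|\He_\alpha\|$ of its mean. A union bound over at most $R^{3r}$ pairs $(f,\alpha)$ shows that, with probability $1-e^{-cR^2}$,
\begin{align}
\|\widehat Gf-Gf\|\le CR^{1-r}\|f\|\le\|f\|/4
\end{align}
for all monomials in $\cP'$. Because $\|\cdot\|$ is a weighted $\ell_1$ norm, the bound extends to all of $\cP'$.

\paragraph{Stability}
On this event, $\|\widehat Gf-\Pi f\|\le\|f\|/2$ on $\cP'$. Since $\Pi$ is the identity on $\cP$, the restriction of $\widehat G$ to $\cP$ has an inverse of norm at most $2$. The normal equations of least squares say exactly that $\widehat G(\hPi g)=\widehat Gg$. So the fit is unique and $\|\hPi g\|\le2\|\widehat Gg\|$. This is at most $2R^{4r}\|g\|_\infty$ for bounded $g$, and at most $2(2+\frac12)\|g\|=5\|g\|$ for $g\in\cP'$. \qed

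\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Polynomial Inequality Lemmas}

\begin{lemma}\label{lem:bounds}
For $a,a'\in[0,A]^m$ and $f,g\in\cP$, the following polynomials lie in $\cP'$ and satisfy
\begin{align*}
\|\cL_1q_a\|&\le\epsilon,&\|\Gamma_1(q_a,q_{a'})\|&\le\epsilon,\\
\|\cL_1f\|&\le\epsilon\|f\|_*,&\|\Gamma_1(q_a,f)\|&\le\epsilon\|f\|_*,\\
\|\Gamma_0(f,g)\|&\le\|f\|_*\|g\|_*,&\|\Gamma_1(f,g)\|&\le\epsilon\|f\|_*\|g\|_* .
\end{align*}
\end{lemma}
\begin{proof}
Membership in $\cP'$ is clear from the definitions. We have $\sum_k\|\partial_kf\|\le r\|f\|_*/(2R)$ and $\|z_k\|=2R$. Every coefficient that occurs satisfies $|c_{kl}|\le Cm^{3/2}$. In the second sum defining $\cL_1$, each derivative occurs at most $M$ times. Therefore
\begin{gather*}
\|\cL_1f\|\le\frac{Cm^{5/2}R}{N}\|f\|_*,\qquad \|\Gamma_0(f,g)\|\le\frac{Cm}{R^2}\|f\|_*\|g\|_*,\\
\|\Gamma_1(f,g)\|\le\frac{Cm^{3/2}}{NR}\|f\|_*\|g\|_* .
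\end{gather*}
The claims follow from $\|q_a\|\le2AmR^2$, from $m/R^2\le1/\log^2N$, and from
\[
m^{7/2}R^3/N\le N^{-1/14}\log^3N=o(\epsilon).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:contract}
For $a\in[0,A]^m$, the operator $\cA_a=\cL_0+2\Gamma_0(q_a,\cdot)$ maps $\cP$ to itself and increases neither degree nor weight. For $f\in\cP$,
\begin{align}
\|(I+\eta\cA_a)f\|_*\le(1-\eta/2)\|f\|_*,\qquad\|\cA_af\|\le Cm\|f\|_* .
\end{align}
\end{lemma}
\begin{proof}
We have $\cA_a=\sum_k|k|\big(\partial_k\partial_{-k}-(1+a_{|k|})z_k\partial_k\big)$. This gives the first assertion, and it shows that $\cA_a$ annihilates constants. So it suffices to consider a nonconstant monomial $z^\alpha\in\cP$, for which $1\le\wt(\alpha)\le rM$.

The first-order part of $\cA_a$ multiplies $z^\alpha$ by a number in $[-(1+A)\wt(\alpha),-\wt(\alpha)]$. The second-order part produces a polynomial of norm
\[
(2R)^{-2}\sum_k|k|\alpha_k\alpha_{-k}\,\|z^\alpha\|\le\frac{r\,\wt(\alpha)}{4R^2}\|z^\alpha\|\le\frac{\wt(\alpha)}2\|z^\alpha\| .
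\]
The second inequality of the lemma follows. Since $\eta(1+A)\wt(\alpha)\le1$, we also get
\[
\|(I+\eta\cA_a)z^\alpha\|\le\big(1-\eta\,\wt(\alpha)/2\big)\|z^\alpha\| ,
\]
which gives the first.
\end{proof}

\begin{lemma}\label{lem:approx}
There are a real $u^\circ=q_{a^*}+h^\circ\in\cP$ and a real number $\lambda^\circ=\sum_{k\le m}ka_k^*+O(\epsilon)$ such that $\|h^\circ\|\le C\epsilon$ and $\|\cE(u^\circ)-\lambda^\circ\|\le C\epsilon^{r-1}$.
\end{lemma}
\begin{proof}
Let $g_0=q_{a^*}$, which has degree at most $2$ and weight at most $2m$. For $1\le j\le r-2$, we construct a real polynomial $g_j$ with no constant term, of degree at most $j+2$ and weight at most $4jm$, with $\|g_j\|\le C\epsilon^j$. Given the earlier terms, put
\begin{align}
F_j=\cL_1g_{j-1}+\sum_{\substack{i+i'=j-1\\ i,i'\ge0}}\Gamma_1(g_i,g_{i'})+\sum_{\substack{i+i'=j\\ i,i'\ge1}}\Gamma_0(g_i,g_{i'}).
\end{align}
The operator $\cL_1$ does not increase weight, and it raises degree by at most one. The weights of $\Gamma_0(f,g)$ and $\Gamma_1(f,g)$ are at most the sum of the weights of $f$ and $g$. Their degrees are at most $\deg f+\deg g-2$ and $\deg f+\deg g-1$, respectively. So $F_j$ has degree at most $j+2\le r$ and weight at most $4jm\le M$, and in particular $F_j\in\cP$. Lemma~\ref{lem:bounds} gives $\|F_j\|\le C\epsilon^j$.

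By Lemma~\ref{lem:contract}, the series $\eta\sum_{i\ge0}(I+\eta\cA_{a^*})^iF_j$ converges modulo constants. Let $g_j$ be its sum, with zero constant term. It obeys the degree and weight bounds, and $\|g_j\|\le2\|F_j\|$. It is real, because all of our operators preserve real polynomials. By construction, $\cA_{a^*}g_j+F_j$ is a constant. Evaluating at $z=0$ bounds this constant by $2M(2R)^{-2}\|g_j\|+\|F_j\|\le C\epsilon^j$.

Set $h^\circ=\sum_{j=1}^{r-2}g_j$, and expand
\[
\cE(u^\circ)=\cE_0(q_{a^*})-\cA_{a^*}h^\circ-\Gamma_0(h^\circ,h^\circ)-\cL_1u^\circ-\Gamma_1(u^\circ,u^\circ).
\]
Give $g_j$ order $j$, and add one to the order for each use of $\cL_1$ or $\Gamma_1$. The term of order zero is $\sum_{k\le m}ka_k^*$. For $1\le j\le r-2$, the terms of order $j$ sum to the constant $-(\cA_{a^*}g_j+F_j)$. Let $\lambda^\circ$ be the total of these constants. There remain $O(1)$ terms of order at least $r-1$, and each has norm at most $C\epsilon^{r-1}$ by Lemma~\ref{lem:bounds}.
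\end{proof}

\subsection{Spectral Lemmas}

These lemmas show that $\lambda^\circ$ describes the bottom of the spectrum. Let $E_*+N\lambda_0\le E_*+N\lambda_1$ be the two lowest eigenvalues of $H-N\tau$ on antisymmetric functions, counted with multiplicity.

The potential of $H-N\tau$ is a trigonometric polynomial, so its eigenfunctions are smooth, and they may be taken real. They vanish on each hypersurface $\theta_i=\theta_j$. Dividing by one factor of $\Delta$ at a time, we see that each has the form $\Delta J$ with $J$ smooth and symmetric. By~\eqref{eq:conj},
\begin{align}\label{eq:eig}
-\cL J+W(p)J=\lambda J .
\end{align}
We will use that $W(p)\ge0$, and the integration by parts formula $\EE_V[f\cL g]=-\EE_V\Gamma(f,g)$.

\begin{lemma}\label{lem:L4}
A smooth real symmetric solution of~\eqref{eq:eig} satisfies $\|J\|_{L^4(V)}\le e^{C\lambda}\|J\|_{L^2(V)}$.
\end{lemma}
\begin{proof}
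We follow Gross's argument~\cite{gross}. By~\cite{meckes}, there is an absolute constant $\kappa$ such that
\[
\operatorname{Ent}(f^2)\le\frac{\kappa}{N}\,\EE|\nabla f|^2
\]
for Lipschitz $f$ on the unitary group $U(N)$, with Haar measure and the Hilbert--Schmidt metric. A Lipschitz symmetric function of the eigenangles is Lipschitz on $U(N)$, and almost everywhere its squared gradient is $\sum_j(\partial_{\theta_j}f)^2$. Hence $\operatorname{Ent}_V(f^2)\le\kappa\,\EE_V\Gamma(f,f)$ for such $f$.

For $s\ge2$, multiply~\eqref{eq:eig} by $|J|^{s-2}J$ and integrate. This gives
\[
(s-1)\,\EE_V\big[|J|^{s-2}\Gamma(J,J)\big]\le\lambda\,\EE_V|J|^s .
\]
Taking $f=|J|^{s/2}$, we conclude that
\[
\frac{d}{ds}\log\|J\|_{L^s(V)}=\frac{\operatorname{Ent}_V(|J|^s)}{s^2\,\EE_V|J|^s}\le\frac{\kappa\lambda}{4(s-1)} .
\]
Integrate from $s=2$ to $s=4$.
\end{proof}

Next we extend $u^\circ(p)$ outside $\cG$ in a way that preserves convexity. For $\zeta\in\mathbb{C}$, let
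\[
\varphi(\zeta)=2\int_0^{|\zeta|}\!\!\int_0^s\chi(t/R)\,dt\,ds .
\]
This function is smooth and convex, and it equals $|\zeta|^2$ for $|\zeta|\le R$. Its gradient is bounded by $4R$ and its Hessian by $2$. Define
\begin{align}
U=-\frac12\sum_{k=1}^ma_k^*\varphi(p_k)+h^\circ(\Phi),
\end{align}
and let $\nu$ be the probability measure proportional to $e^{2U}V$.

\begin{lemma}\label{lem:poincare}
Every smooth real symmetric $f$ satisfies $\operatorname{Var}_\nu(f)\le4N^2\,\EE_\nu\Gamma(f,f)$.
\end{lemma}
\begin{proof}
First omit $h^\circ$, and consider the density proportional to $e^{-F}$, where
\[
F=-\log\Delta^2+\sum_{k=1}^ma_k^*\varphi(p_k).
\]
Write $\theta=x+\omega\mathbf 1$, where $\omega\in\RR/2\pi\mathbb{Z}$ and $x$ lies in the convex set
\[
\Big\{x\in\RR^N:\ \sum_jx_j=0,\ x_1<\dots<x_N<x_1+2\pi\Big\}.
\]
This parametrization has constant Jacobian, and it covers almost every unordered configuration exactly $N$ times. So it may be used to integrate symmetric functions. Since $F$ does not depend on $\omega$, the variables $x$ and $\omega$ are independent, and $\omega$ is uniform.

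The second derivative of $-2\log\sin(t/2)$ is at least $1/2$. Along a direction $\xi\perp\mathbf 1$, the second derivative of $-\log\Delta^2$ is therefore at least
\[
\frac12\sum_{i<j}(\xi_i-\xi_j)^2=\frac N2|\xi|^2 .
\]
The second derivative of $p_k$ along $\xi$ has modulus at most $k^{3/2}|\xi|^2$. Since $\varphi$ is convex, that of $\varphi(p_k)$ is at least $-4Rk^{3/2}|\xi|^2$. We have $4ARm^{5/2}\le N/4$, so $F$ is $(N/4)$-strongly convex in $x$.

By the Brascamp--Lieb inequality~\cite{bl}, a measure with such a density on a convex set satisfies $\operatorname{Var}(f)\le(4/N)\,\EE|\nabla f|^2$. Tensorizing with the Poincar\'e inequality on the circle gives
\[
\operatorname{Var}(f)\le\frac4N\EE|\nabla_xf|^2+\EE(\partial_\omega f)^2\le2N\,\EE|\nabla f|^2=2N^2\,\EE\,\Gamma(f,f).
\]
Restoring the factor $e^{2h^\circ(\Phi)}$ multiplies the constant by at most $e^{4\|h^\circ\|}\le2$.
\end{proof}

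\begin{lemma}\label{lem:spectrum}
With $\delta=N^{-K-3}$, we have $\lambda_0\ge\lambda^\circ-\delta$ and $\lambda_1\ge\lambda^\circ-\delta+1/(4N^2)$.
\end{lemma}
\begin{proof}
Let $J_0,J_1$ be real solutions of~\eqref{eq:eig} for $\lambda_0,\lambda_1$, orthonormal in $L^2(V)$. Fix $i\in\{0,1\}$. We may assume $\lambda_i\le\lambda^\circ+1$, as otherwise there is nothing to prove. In particular $\lambda_i\le Cm^2$.

Let $J$ be a unit vector in the real span of $J_0,\dots,J_i$. Lemma~\ref{lem:L4} gives $\|J\|_{L^4(V)}\le e^{Cm^2}$. By Cauchy--Schwarz and Proposition~\ref{prop:tilt},
\[
\EE_V[J^2\mathbf 1_{\cG^c}]\le e^{Cm^2}V(\cG^c)^{1/2}\le e^{-cR^2}.
\]
On $\cG$ we have $U=u^\circ(p)$, so the function $\Lambda_U$ of~\eqref{eq:Lambda} is within $C\epsilon^{r-1}$ of $\lambda^\circ$ there. Off $\cG$ it obeys~\eqref{eq:crude}. Hence $\EE_V[\Lambda_UJ^2]\ge\lambda^\circ-\delta$.

Write $J=e^Uf$. Pointwise,
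\[
\Gamma(J,J)=e^{2U}\Gamma(f,f)+\Gamma(J^2,U)-J^2\Gamma(U,U).
\]
Integrating the middle term by parts gives the classical ground state representation, and so
\begin{align}
\lambda_i&\ge\EE_V\big[\Gamma(J,J)+W(p)J^2\big]\\
&=\EE_V\big[e^{2U}\Gamma(f,f)\big]+\EE_V\big[\Lambda_UJ^2\big]\\
&\ge\EE_V\big[e^{2U}\Gamma(f,f)\big]+\lambda^\circ-\delta .
\end{align}
For $i=0$, drop the first term. For $i=1$, choose $J$ orthogonal to $e^U$ in $L^2(V)$. Then $\EE_\nu f=0$, and Lemma~\ref{lem:poincare} bounds the first term below by $\EE_V[e^{2U}f^2]/(4N^2)=1/(4N^2)$.
\end{proof}

\end{document}
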